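# The cone of tree dissipations in polymatrix zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polymatrix zero-sum game with a fully mixed Nash equilibrium, Follow the Regularized Leader (FTRL) conserves the Fenchel coupling and therefore fails to converge. Ota and Fujimoto restored convergence with a family of dissipative perturbations and suggested that this family is essentially unique. For smooth steep regularizers, we determine how far it can be enlarged among *tree perturbations*, the finite B-series in the FTRL vector field. If a weak tree perturbation gives convergence in all such games, its dissipation rate must be a sum of squares plus a total time derivative. Conversely, every tree perturbation with such a rate is a limit of convergent ones. When neither the rate nor its negative has this form, we construct a single two-player game, with the entropic regularizer, that has a periodic orbit for every sufficiently small perturbation strength. Modulo total derivatives, the dissipations of order $2m$ form the full cone of positive semidefinite matrices indexed by the rooted trees with $m$ vertices. Uniqueness thus fails at every even order from six on.

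## I. Introduction

Conservation laws are the basic obstacle to learning an equilibrium of a zero-sum game. When a fully mixed equilibrium exists, FTRL keeps the Fenchel coupling to it constant, and the strategies recur instead of converging [2,3]. Optimistic and extra-gradient methods succeed by breaking this law in the right direction [4–6].

Ota and Fujimoto [1] isolated this mechanism in their *dissipation FTRL* (DFTRL). Write $U$ for the block payoff matrix, $x$ for the strategies, and $H$ for the Hessian of the dual regularizer. They showed that adding any of the terms

$$g=(UH)^{4k+1}Ux,\qquad k=0,1,2,\dots \tag{1}$$

to the payoffs decreases the Fenchel coupling and preserves their Hamiltonian. They conjectured that every deformation with these two properties and no derivative terms is equivalent to (1) up to a constant [1, Appendix F 2]. They also asked which other perturbations give convergence [1, Sec. V].

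The second question is the harder one. Convergence does not require the Fenchel coupling to decrease at every instant, so a point where it increases proves nothing. To rule a perturbation out, one has to construct a whole non-convergent orbit in a finite game.

We study both questions for tree perturbations, a class that contains (1) and every term in the expansions of the continuous optimistic and extra-gradient dynamics. Throughout, games have a fully mixed equilibrium and regularizers are smooth and steep. Our contributions are the following.

- We identify the closure of the set of tree perturbations that give convergence in all such games at small strength. It consists of those whose dissipation rate is a sum of squares plus a total derivative (Theorem 1).
- When neither the rate nor its negative has this form, we construct a two-player entropic game with a periodic orbit at every small strength (Theorem 1(b)).
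- We classify the homogeneous dissipations modulo total derivatives. At orders $2,4,6,8,10,\dots$ they form cones of dimensions $1,1,3,10,45,\dots$, whereas (1) supplies at most one ray per order (Theorem 2).
- We prove uniqueness in a smaller class. A linear combination of time derivatives of the payoffs is convergent exactly when the first derivative has a positive coefficient and no higher odd derivative occurs (Corollary 1).

### A. Related work

Dissipation in games has mostly been analyzed one algorithm at a time. Lazarsfeld et al. [6] obtain matching upper and lower dissipation bounds for optimistic multiplicative weights. Chavdarova et al. [7] study the first-order corrections of several saddle-point methods.

Our tree calculus is the standard one of B-series [8], which are exactly the affine equivariant constructions on a vector field [9]. The closest classification results describe the B-series that *conserve* the energy of every Hamiltonian system, exactly or up to conjugacy [10,11]. Those are linear conditions. We treat the corresponding inequality, which depends on convexity. Ranocha and Ketcheson [12] use squares of trees to give necessary conditions and sufficient conditions for stepwise norm decay of Runge–Kutta methods.

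Separating a cone of squares and building a finite-dimensional model from the separating functional is the method of the noncommutative Positivstellensatz [13,14]. Certifying time averages by adding a total derivative is known for a fixed system [15]. The main new step here is to realize the separating functional on a periodic orbit of a convex Hamiltonian. To pass to games, we borrow log-sum-exp approximation [16], doubling of phase space [17], and the classical Poincaré–Pontryagin method of continuing periodic orbits. We prove the versions that we need.

## II. Preliminaries

### A. Perturbed FTRL dynamics

A polymatrix zero-sum game has finitely many agents $i$, finite action sets $A_i$, and a block payoff matrix $U=-U^\top$ with zero diagonal blocks. Agent $i$ turns a cumulative payoff $y^i$ into the strategy $x^i=\nabla h_i^*(y^i)$, where $h_i^*$ is the convex conjugate of a regularizer $h_i$.

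We call a game with its regularizers *admissible* if the following hold.

- There is a fully mixed Nash equilibrium $x^*$.
- Each $h_i^*$ is smooth, its gradient maps onto the interior of the simplex, and its Hessian is positive definite on $\mathbf 1^\perp$.

The entropic regularizer, $h_i^*(y^i)=\log\sum_a e^{y^i_a}$, meets the second condition. With $h=\sum_i h_i$ and $h^*=\sum_i h_i^*$, the perturbed dynamics is

$$\dot y=Ux+\alpha g(y),\qquad x=\nabla h^*(y). \tag{2}$$

For any $g$, it conserves the Hamiltonian of [1], which equals $\langle x,Ux\rangle=0$ along solutions. The Fenchel coupling is $G_F(y)=h(x^*)+h^*(y)-\langle x^*,y\rangle$.

### B. Tree perturbations

Let $\bullet$ be the tree with one vertex. Let $[a_1,\dots,a_k]$ be the rooted tree obtained by joining the roots of $a_1,\dots,a_k$, in any order, to a new root. The *order* $|a|$ is the number of vertices. Trees define vector fields by

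$$\bullet=Ux,\qquad [a_1,\dots,a_k]=U\,\nabla^{k+1}h^*(\,\cdot\,,a_1,\dots,a_k). \tag{3}$$

Let $\mathcal B$ be the real vector space with the rooted trees as a basis. We write $\mathcal B_n$ and $\mathcal B_{\le n}$ for the parts of order $n$ and of order at most $n$, and we extend the bracket multilinearly. A *tree perturbation* is an element $g\in\mathcal B$.

The paths $\ell_1=\bullet$ and $\ell_{n+1}=[\ell_n]$ give $\ell_n=(UH)^{n-1}Ux$. Thus DFTRL is $\ell_2$, and (1) is $\ell_{4k+2}$.

We call $g$ *convergent* if, for every admissible game and every compact set of initial values $y(0)$, there is $\alpha_0>0$ with the following property. For $0<\alpha<\alpha_0$, the strategies $x(t)$ converge to a Nash equilibrium from all those initial values.

### C. Dissipation rates

A *system* $(W,\Pi,G)$ consists of a finite-dimensional real vector space $W$, a skew linear map $\Pi:W^*\to W$, and a smooth function $G$ on an open subset of $W$. Its vector field is $V=\Pi G'$. Trees are evaluated by

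$$[a_1,\dots,a_k]=V^{(k)}(a_1,\dots,a_k)=\Pi\,G^{(k+1)}(\,\cdot\,,a_1,\dots,a_k), \tag{4}$$

where $k=0$ gives $\bullet=V$.

An admissible game defines a system with $W=\prod_i\mathbb R^{A_i}/\mathbb R\mathbf 1$, with $\Pi$ induced by $U$, and with $G=G_F$. Indeed, $G_F'=x-x^*$, and $Ux^*$ vanishes in $W$ because every agent is indifferent at $x^*$. On $W$, the function $G_F$ has a positive definite Hessian and a critical point, so its sublevel sets are compact. The zeros of $V$ are the fully mixed equilibria.

For $a=[a_1,\dots,a_k]$ and a tree $c$, put

$$\omega(a,c)=G^{(k+1)}(c,a_1,\dots,a_k),$$

and extend bilinearly. If (4) reads $a=\Pi\lambda$ and $c=\Pi\mu$, then $\omega(a,c)=\lambda(\Pi\mu)$, so $\omega$ is skew. We also define

$$Q(a,c)=G''(a,c)=\omega([a],c),\qquad D_g=\omega(g,\bullet)=-G'(g).$$

Along (2) we have $\dot G_F=-\alpha D_g$, so we call $D_g$ the *dissipation rate* of $g$.

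Let $\mathcal F$ be the span of the expressions $\omega(a,c)$, where two expressions are identified if they agree in every system. It is graded by $|a|+|c|$, the degree of homogeneity in $G$. Differentiating along a tree attaches that tree to each vertex in turn, and so preserves $\mathcal B$ and $\mathcal F$. We write $\partial$ for the derivative along $\bullet$, which is the time derivative of the unperturbed flow:

$$
\begin{aligned}
\partial[a_1,\dots,a_k]&=[\bullet,a_1,\dots,a_k]+\sum_i[a_1,\dots,\partial a_i,\dots,a_k],\\
\partial\,\omega(a,c)&=\omega(\partial a,c)+\omega(a,\partial c).
\end{aligned}\tag{5}
$$

We write $f\equiv f'$ when $f-f'\in\partial\mathcal F$.

## III. The cone of dissipations

### A. Convergence and sums of squares

In an admissible game, a square $Q(b,b)$ is nonnegative, and a total derivative averages to zero along every unperturbed orbit. This suggests the cone

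$$\mathcal C=\Big\{\sum_j Q(b_j,b_j)+\partial f\ :\ b_j\in\mathcal B,\ f\in\mathcal F\Big\},$$

where the sums are finite. Our main result says that tree perturbations have no other way to converge in all games.

**Theorem 1.** *Let $g$ be a tree perturbation.*

*(a) If $D_g-\delta\,Q(\ell_m,\ell_m)\in\mathcal C$ for some $\delta>0$ and $m\ge1$, then $g$ is convergent. If this difference is a sum of squares with no derivative term, convergence holds for every $\alpha>0$ and every initial value.*

*(b) If neither $D_g$ nor $-D_g$ lies in $\mathcal C$, there is an admissible two-player game with the entropic regularizer in which (2) has a nonconstant periodic solution $x(t)$ for every sufficiently small $|\alpha|$.*

*(c) If $-D_g\in\mathcal C$, then $g$ is not convergent.*

*Consequently, for every $n\ge2$, the closure of the set of convergent perturbations in $\mathcal B_{\le n}$ is $\{g\in\mathcal B_{\le n}:D_g\in\mathcal C\}$.*

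Part (b) rests on two constructions. Call a linear functional $L:\mathcal F\to\mathbb R$ *stationary* if it vanishes on $\partial\mathcal F$. Call it *$n$-positive* if $L(Q(b,b))>0$ for all nonzero $b\in\mathcal B_{\le n}$. Say that $G$ is *convex along* a compact set $K$ if $G''$ is positive definite on $K$ and

$$G(w)>G(z)+G'(z)(w-z)\qquad\text{for all distinct }w,z\in K.$$

**Proposition 1.** *Let $n\ge2$, and let $L$ be stationary and $n$-positive. There is a system with invertible $\Pi$ and a nonconstant periodic solution $\gamma$ such that $G$ is convex along $\gamma$, and every $f\in\mathcal F$ of degree at most $n+1$ has the constant value $L(f)$ on $\gamma$.*

*Given another stationary functional $L'$, the pair $(G,\gamma)$ extends to a smooth family $(G_s,\gamma_s)$ for small $|s|$. The family has the same $W$, $\Pi$ and minimal period, and these $f$ have the value $(L+sL')(f)$ on $\gamma_s$.*

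**Proposition 2.** *Let $(W,\Pi,G)$ be a system with $G$ convex along a compact set $K$. There is a compact neighborhood of $K$ on which $G$ can be approximated, in any $C^r$ norm, by functions*

$$\hat G(w)=\tau\log\sum_{a\in A}\exp\frac{\xi_a(w)+c_a}{\tau}. \tag{6}$$

*Here $\tau>0$, $A$ is finite, and $0$ is interior to the convex hull of the $\xi_a\in W^*$.*

*For every such $\hat G$, there are an admissible two-player entropic game and an affine map that sends solutions of $\dot w=V+\alpha g$ in $(W,\Pi,\hat G)$ to solutions of (2), for all $g\in\mathcal B$ and all $\alpha$. Distinct points of $W$ give distinct strategies.*

*Proof sketch of Theorem 1.* In (a), the corrected coupling $G_F+\alpha f$ is a Lyapunov function. Part (c) follows from Matching Pennies. For (b), separation from $\mathcal C$ gives positive stationary functionals of both signs on $D_g$. Proposition 1 turns them into a family of periodic orbits along which the mean dissipation changes sign. Proposition 2 places the whole family in one game, and a degree argument shows that a periodic orbit survives the perturbation.

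The complete proofs are in Appendix B.

### B. Counting the dissipations

The conjecture in [1] does not specify an equivalence relation. We use a generous one: $g$ and $g'$ are *equivalent* if $D_g\equiv D_{g'}$. This disregards all terms with zero dissipation rate. It also disregards the first-order effect of a change of variables $y\mapsto y+\alpha b(y)$ with $b\in\mathcal B$. Such a change adds $\partial b-[b]$ to $g$, and hence adds $\partial D_b$ to $D_g$.

Call $g$ *monotone* if $D_g\ge0$ in every admissible game.

**Theorem 2.** *Let $g\in\mathcal B_n$ be convergent or monotone. If $n$ is odd, then $D_g\equiv0$ and $g$ is not convergent. If $n=2m$, there is a unique symmetric matrix $\Sigma$, indexed by the trees of order $m$, such that*

$$D_g\equiv\sum_{|a|=|c|=m}\Sigma_{ac}\,Q(a,c), \tag{7}$$

*and $\Sigma$ is positive semidefinite.*

*Conversely, every positive semidefinite $\Sigma$ comes from a monotone $g\in\mathcal B_{2m}$. If $\Sigma$ is positive definite, this $g$ can be chosen to give convergence in every admissible game, for every $\alpha>0$ and every initial value.*

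*Proof.* We use Lemmas 1–3 of Appendix A. If $g$ is monotone, the proof of Theorem 1(a) shows that $g+\delta\ell_2$ is convergent for every $\delta>0$. So Theorem 1 gives $D_g\in\mathcal C$ under either hypothesis.

Write $D_g\equiv\sum_jQ(b_j,b_j)$. By Lemma 3(i), every nonzero $b_j$ is homogeneous of order $n/2$. For odd $n$ this forces $D_g\equiv0$, and Theorem 1(c) applies. For even $n$ it gives (7) with $\Sigma$ positive semidefinite. Uniqueness follows from Lemma 2(i), or from Lemma 2(ii) when $m=1$.

Conversely, by Lemma 1(ii), the right-hand side of (7) is exactly $D_g$ for some $g\in\mathcal B_{2m}$. This $g$ is monotone. If $\Sigma$ is positive definite, then $D_g-\delta Q(\ell_m,\ell_m)$ is a sum of squares for small $\delta>0$, and Theorem 1(a) applies. ∎

The numbers of rooted trees are $t_m=1,1,2,4,9,20,\dots$, and the classes of order $2m$ form a cone of dimension $t_m(t_m+1)/2$. The family (1) occurs only for odd $m$. By Lemma 1(ii), it gives the single ray spanned by $Q(\ell_m,\ell_m)$.

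## IV. Examples

The first example is of order four. The perturbation $-\ell_4=-(UH)^3Ux$ has rate $Q(\ell_2,\ell_2)$. It is the only dissipation of its order up to scaling and equivalence, and it is absent from (1).

The second example is of order six, where (1) has a member to compare with. Put $v=Ux$, $H_3=\nabla^3h^*$ and $b=[\bullet,\bullet]=UH_3(v,v)$. Consider

$$g=\ell_6-[\bullet,[b]]=(UH)^5v-UH_3(v,UHb).$$

Since $D_{[\bullet,[b]]}=\omega(b,[b])=-Q(b,b)$, we obtain

$$\dot G_F=-\alpha\,\big\langle (UH)^2v,\,H(UH)^2v\big\rangle-\alpha\,\langle b,Hb\rangle .$$

This perturbation depends only on the current state, and it gives convergence for every $\alpha>0$. Its matrix $\Sigma$ is the $2\times2$ identity, while that of $\ell_6$ has rank one. It is therefore not equivalent to any multiple of a member of (1).

The third example is higher-order optimism. The field $\partial^j\bullet$ is the $j$-th time derivative of the payoff vector along FTRL, and $\partial\bullet=\ell_2$ is the optimistic correction. Wherever $h^*$ is quadratic, $\partial^{4k+1}\bullet$ coincides with (1), so one might expect it to be convergent too. For $k\ge1$ it is not.

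**Corollary 1.** *The perturbation $g=\sum_{j=1}^Jc_j\,\partial^j\bullet$ is convergent if and only if $c_1>0$ and $c_j=0$ for all odd $j\ge3$. If $c_j\ne0$ for some odd $j\ge3$, the conclusion of Theorem 1(b) holds.*

*Proof.* By (5), for even $j$ we have $\omega(\partial^j\bullet,\bullet)\equiv\pm\omega(\partial^{j/2}\bullet,\partial^{j/2}\bullet)=0$. If no odd $j\ge3$ occurs, then $D_g\equiv c_1Q(\bullet,\bullet)$, and parts (a) and (c) of Theorem 1 decide convergence.

Otherwise, let $j=2m-1\ge3$ be the largest odd index with $c_j\ne0$. Suppose that $D_g$ or $-D_g$ lies in $\mathcal C$. By Lemma 3(i), the squares involve only trees of order at most $m$. Taking the part of degree $2m+1$ gives

$$\pm c_j\,\omega(\partial^j\bullet,\bullet)\equiv\sum_iQ(b_i,b_i),\qquad b_i\in\mathcal B_m. \tag{8}$$

Consider the system $G=I+q\cos\vartheta+p\sin\vartheta$, with canonical pairs $(\vartheta,I)$ and $(q,p)$. It has the solution

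$$(\vartheta,I,q,p)=(t,0,-\cos t,-\sin t).$$

This solution is an orbit of the symmetry that shifts $\vartheta$ and rotates $(q,p)$. By Lemma 1(iii), total derivatives vanish on it.

Since $\dot\vartheta=1$, trees of order at least two have no $\vartheta$-component, and $G''$ vanishes on pairs of such vectors. The right-hand side of (8) is therefore zero. The left-hand side is $\pm c_j$, because the first and $(j+1)$-st derivatives of $(q,p)$ are orthogonal unit vectors. This contradiction shows that Theorem 1(b) applies. ∎

## V. Discussion

Among tree perturbations, the mechanism behind DFTRL is the only one available. Convergence in all admissible games forces a corrected Fenchel coupling whose decay rate, to first order in $\alpha$, is a sum of squares. The squares themselves are far from unique. Branching trees vanish to second order at fully mixed equilibria, so the additional freedom they provide is invisible to linear stability analysis.

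Our results have three limitations. First, we determine the closure of the convergent set and do not decide every point of its boundary. Second, the games of Theorem 1(b) may have many actions and many equilibria, and we do not claim that the periodic orbit attracts an open set. Third, we do not treat perturbations outside $\mathcal B$, discrete time, or games without a fully mixed equilibrium. It would be interesting to know how the cone grows when the numbers of agents and actions are bounded.

## Appendix A: Properties of trees

Call a tree *primitive* if none of the subtrees attached to its root is $\bullet$. In particular, $\bullet$ itself is primitive.

**Lemma 1.**

*(i) The elements $\partial^je$, with $e$ primitive and $j\ge0$, form a basis of $\mathcal B$.*

*(ii) Every element of $\mathcal F$ of degree $n+1$ equals $D_g$ for some $g\in\mathcal B_n$. Moreover, $D_{\ell_{2m}}=(-1)^{m-1}Q(\ell_m,\ell_m)$.*

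*(iii) Let $\Psi_t$ be an affine flow, with linear part $e^{tX}$, that preserves $\Pi$ and $G$. Suppose its velocity at $w_0$ is $V(w_0)$. Then $\Psi_t(w_0)$ is a solution, every $f\in\mathcal F$ is constant on it, and $(\partial a)(w_0)=X\,a(w_0)$ for all $a\in\mathcal B$.*

*Proof.* (i) Every tree is obtained in a unique way by attaching $j$ copies of $\bullet$ to the root of a primitive tree $e$. By (5), $\partial^je$ equals this tree plus trees of the same order whose roots have fewer children. The change of basis is thus triangular.

(ii) For $c=[c_1,\dots,c_k]$ with $k\ge1$, skewness gives

$$\omega(a,c)=-G^{(k+1)}(a,c_1,\dots,c_k)=-\omega([a,c_2,\dots,c_k],c_1).$$

Repeat until the second argument is $\bullet$. Starting from $Q(\ell_m,\ell_m)=\omega(\ell_{m+1},\ell_m)$, this takes $m-1$ steps.

(iii) By (4), $a(\Psi_tw)=e^{tX}a(w)$ for every tree, and $f(\Psi_tw)=f(w)$. The case $a=\bullet$ shows that $\Psi_t(w_0)$ is a solution. Differentiating at $t=0$ gives the last claim. ∎

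**Lemma 2.**

*(i) Let $m\ge2$. For every symmetric bilinear form $M$ on $\mathcal B_m$, there is a stationary $L$ with $L(Q(a,c))=M(a,c)$ on $\mathcal B_m$.*

*(ii) For every $n$, there is a stationary $n$-positive functional $L_0$.*

*Proof.* (i) Let $E=\mathcal B_{\le m}$, with trees of higher order set to zero. Let $E^+$ be the span of the trees other than $\bullet$. Let $\Psi_t$ be the flow of $\dot q=\bullet+\partial q$ on $E$. Its $\bullet$-coordinate grows at unit speed, so every orbit crosses $E^+$ exactly once.

Hence there are a unique $\Psi$-invariant vector field $F$ and a unique $\Psi$-invariant function $\varphi$ such that, for $q\in E^+$,

$$F(q)=\bullet+\sum_{k\ge1}\frac1{k!}[\underbrace{q,\dots,q}_{k}],\qquad \varphi(q)=\tfrac12M(q_m,q_m).$$

Here $q_m$ is the part of order $m$. Both $F$ and $\varphi$ are polynomial. Scaling the part of order $j$ by $\lambda^j$ conjugates $\Psi_t$ to $\Psi_{\lambda t}$. Therefore $\varphi$ is homogeneous of weight $2m$ when coordinates of order $j$ have weight $j$.

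On $E\oplus E^*$ with the canonical structure, take $G(q,p)=p(F(q))+\varphi(q)$. It is invariant under the cotangent lift of $\Psi_t$, whose velocity at the origin is $(\bullet,0)=V(0)$. By Lemma 1(iii), $L(f)=f(0)$ is stationary.

We claim that each tree $a$ of order at most $m$ has the value $(a,0)$ at the origin. We use induction on the order. By Lemma 1(i) and (iii), it suffices to treat a primitive $e=[a_1,\dots,a_k]$ with $k\ge1$. Its value is

$$\big(F^{(k)}(0)(a_1,\dots,a_k),\ -\varphi^{(k+1)}(0)(\,\cdot\,,a_1,\dots,a_k)\big).$$

The first entry is $e$, because all $a_i$ lie in $E^+$. The second is zero, because its arguments have total weight at most $2m-1$. This proves the claim. For $a,c\in\mathcal B_m$, it gives $L(Q(a,c))=\varphi''(0)(a,c)=M(a,c)$.

(ii) Take this system with $m=\max(n,2)$ and $M=0$. Put $G_\mu=\rho G+\mu|w|^2$, where $\rho$ is a compactly supported cutoff equal to one near $0$. The values at $0$ of the trees of order at most $n$ are polynomial in $\mu$, and they are linearly independent for $\mu=0$. They therefore remain independent for some $\mu$ so large that $G_\mu$ is strongly convex.

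In the system with Hamiltonian $G_\mu$, let $L_0(f)$ be the integral of $f$ over $\{G_\mu\le G_\mu(0)+1\}$. The flow preserves this compact set and Lebesgue measure, so $L_0$ is stationary. For $0\ne b\in\mathcal B_{\le n}$, the function $Q(b,b)$ is nonnegative everywhere and positive at $0$. Hence $L_0$ is $n$-positive. ∎

**Lemma 3.**

*(i) Let $f\equiv\sum_jQ(b_j,b_j)$, and let $m$ be the highest or the lowest order occurring in the $b_j$. Then the part of $f$ of degree $2m+1$ is not in $\partial\mathcal F$.*

*(ii) The elements of $\mathcal C$ of degree at most $n$ form a closed set.*

*(iii) If $f\notin\mathcal C$, then for every $n$ there is a stationary $n$-positive $L$ with $L(f)<0$.*

*Proof.* (i) The subspace $\partial\mathcal F$ is graded. So the part in question is congruent to the sum of the squares of the order-$m$ parts of the $b_j$. An $m$-positive stationary functional is positive on this sum.

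(ii) Let $\mathcal C_n\subset\mathcal F/\partial\mathcal F$ be the cone generated by squares of elements of $\mathcal B_{\le n}$. It is a linear image of a finite-dimensional cone of positive semidefinite matrices. By Lemma 2(ii), no nonzero matrix in that cone maps to zero. Hence bounded subsets of $\mathcal C_n$ have bounded preimages in the cone, and $\mathcal C_n$ is closed. By (i), an element of degree at most $n$ lies in $\mathcal C$ exactly when its class lies in $\mathcal C_n$.

(iii) Separate the class of $f$ from $\mathcal C_n$ inside a finite-dimensional subspace, and extend the functional linearly. This gives a stationary functional that is negative on $f$ and nonnegative on $\mathcal C_n$. Add a small positive multiple of $L_0$. ∎

## Appendix B: Proofs

### 1. Proof of Proposition 1

**Step 1: a phase space on which $\partial$ generates a periodic flow.** Put $N=n^2+1$. For a number $\Lambda>0$ to be chosen, set

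$$\chi(z)=\prod_{\nu=1}^N(z^2+\Lambda^2\nu^2),\qquad T=2\pi/\Lambda .$$

By Lemma 1(i), the primitive trees of order at most $N$ freely generate an $\mathbb R[\partial]$-module $\mathcal M$. Let $E=\mathcal M/\chi(\partial)\mathcal M$, and let $X_E$ be the operator induced by $\partial$. It is diagonalizable over $\mathbb C$ with eigenvalues $\pm i\Lambda\nu$. So it is invertible, and $e^{TX_E}=1$. Elements of $\mathcal B_{\le N}$ involve only powers $\partial^j$ with $j<N$, so $\mathcal B_{\le N}$ embeds in $E$.

For generators $e,e'$ and polynomials $r_1,r_2$, define

$$\beta\big(r_1(\partial)e,\ r_2(\partial)e'\big)=L\big(\omega(e,r(\partial)e')\big),$$

where $r$ is the remainder of $r_1(-z)r_2(z)$ modulo $\chi$. Since $\chi$ is even, this defines a bilinear form on $E$, and $\beta(X_Eu,v)=-\beta(u,X_Ev)$.

Stationarity gives $L(\omega(\partial a,c))=-L(\omega(a,\partial c))$. Exchanging the two arguments of $\beta$ replaces $r(z)$ by $r(-z)$, so $\beta$ is skew. No reduction modulo $\chi$ occurs for pairs in $\mathcal B_{\le N}$, so $\beta=L\circ\omega$ on them.

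On $W=E\oplus E^*$ put

$$\Omega\big((u,\lambda),(v,\mu)\big)=\lambda(v)-\mu(u),\qquad X=X_E\oplus(-X_E^*).$$

Define $\Pi$ by $\Omega(\Pi\eta,\cdot)=\eta$ for $\eta\in W^*$. Then $e^{tX}$ preserves $\Omega$ and $\Pi$. In any system with this $\Pi$, we have $\omega(a,c)(w)=\Omega(a(w),c(w))$.

For $u\in E$, write $\hat u=(u,\tfrac12\beta(u,\cdot))\in W$. This map is injective, and

$$X\hat u=\widehat{X_Eu},\qquad \Omega(\hat u,\hat v)=\beta(u,v). \tag{9}$$

Our orbit will be $\gamma(t)=e^{tX}w_0$ with $w_0=X^{-1}\hat\bullet$, so that $\dot\gamma(0)=\hat\bullet$.

**Step 2: the orbit is in convex position for large $\Lambda$.** Consider

$$\psi(t)=\Omega\big(\hat\bullet,\ w_0-\gamma(t)\big)=-\sum_{j\ge1}\frac{t^j}{j!}\,\beta(\bullet,X_E^{j-1}\bullet).$$

The odd powers of $t$ drop out, because $\beta(u,X_E^{2k}u)=\pm\beta(X_E^ku,X_E^ku)=0$. So $\psi$ is an even trigonometric polynomial of degree at most $N$ in $\Lambda t$. We can therefore write $\psi=P(\sigma)$, where $\sigma=\sin^2(\Lambda t/2)$, $\deg P\le N$ and $P(0)=0$.

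For $j\le N$, the coefficient of $t^{2j}$ in $\psi$ is

$$c_j=-L\big(\omega(\bullet,\partial^{2j-1}\bullet)\big)/(2j)!\,.$$

It does not depend on $\Lambda$, and $c_1=\tfrac12L(Q(\bullet,\bullet))>0$. Substituting $t^2=4\Lambda^{-2}\arcsin^2\sqrt\sigma$ near zero gives

$$P(\sigma)=\sum_{j=1}^Nc_j\big(4\Lambda^{-2}\arcsin^2\sqrt\sigma\big)^j+O(\sigma^{N+1}).$$

This determines all coefficients of $P$. As $\Lambda\to\infty$, the coefficients of $\sigma,\dots,\sigma^N$ in $\Lambda^2P$ tend to those of $4c_1\arcsin^2\sqrt\sigma$, which are positive. Fix $\Lambda$ so large that these coefficients of $P$ are all positive. Then

$$\psi(t)>0\qquad\text{for }t\notin T\mathbb Z. \tag{10}$$

In particular, $\gamma$ is an embedded circle with minimal period $T$.

**Step 3: the Hamiltonian.** Let $W_1$ be spanned by the $\hat a$ with $2\le|a|\le n$. Choose $W_2$ such that $W=\mathbb R\hat\bullet\oplus W_1\oplus W_2$, and put $S=W_1\oplus W_2$.

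For $0\le k\le n$, define a symmetric $(k+1)$-linear form on $S$ by

$$\Theta_{k+1}(u,\hat a_1,\dots,\hat a_k)=\Omega\big(\widehat{[a_1,\dots,a_k]},\,u\big),\qquad u\in S,\quad 2\le|a_i|\le n. \tag{11}$$

The bracket has order at most $N$. For $u=\hat a_0\in W_1$, the right-hand side is $L$ applied to the expression $G^{(k+1)}(a_0,\dots,a_k)\in\mathcal F$. This is symmetric in all arguments, so the prescription is consistent. When two or more arguments lie in $W_2$, set the form to zero, with one exception: $\Theta_2$ is $\kappa$ times a fixed inner product on $W_2\times W_2$.

The map $(t,u)\mapsto e^{tX}(w_0+u)$, for $t\in\mathbb R/T\mathbb Z$ and small $u\in S$, parametrizes a tubular neighborhood of $\gamma$. Define an $e^{tX}$-invariant function there by

$$G\big(e^{tX}(w_0+u)\big)=\sum_{k=1}^{n+1}\frac{\Theta_k(u,\dots,u)}{k!}.$$

The covectors $G'(w_0)$ and $\Omega(\hat\bullet,\cdot)$ agree on $S$, and both vanish on $\hat\bullet$. Hence $V(w_0)=\hat\bullet$. By Lemma 1(iii), $\gamma$ is a solution on which every $f\in\mathcal F$ is constant.

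**Step 4: trees have the prescribed values.** We show by induction on the order that $a(w_0)=\hat a$ for $|a|\le n$. If this holds for $a$, then Lemma 1(iii) and (9) give

$$(\partial a)(w_0)=X\hat a=\widehat{\partial a}. \tag{12}$$

By Lemma 1(i), it remains to treat a primitive $e=[a_1,\dots,a_k]$ with $k\ge1$. The induction hypothesis and (11) give $\Omega(e(w_0),u)=\Omega(\hat e,u)$ for all $u\in S$.

For the remaining direction $u=\hat\bullet$, let $e_i$ be $e$ with the subtree $a_i$ removed. In $\mathcal F$ we have

$$\partial\big(G^{(k)}(a_1,\dots,a_k)\big)=\omega(e,\bullet)+\sum_i\omega(e_i,\partial a_i).$$

Both $L$ and evaluation at $w_0$ annihilate the left-hand side. They agree on each $\omega(e_i,\partial a_i)$, by the induction hypothesis, (9) and (12). They therefore agree on $\omega(e,\bullet)$, which means $\Omega(e(w_0),\hat\bullet)=\Omega(\hat e,\hat\bullet)$. Since $\Omega$ is nondegenerate, $e(w_0)=\hat e$.

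It follows that $D_a(w_0)=\Omega(\hat a,\hat\bullet)=L(D_a)$ for $|a|\le n$. By Lemma 1(ii), $f(w_0)=L(f)$ for every $f$ of degree at most $n+1$.

**Step 5: convexity.** Step 4, applied to $[\bullet]$, gives $G''(w_0)(\hat\bullet,\cdot)=\Omega(\widehat{[\bullet]},\cdot)$. Together with (11), this yields

$$G''(w_0)(\hat a,\hat c)=L(Q(a,c))\qquad\text{for }a,c\in\mathcal B_{\le n}.$$

This block of the Hessian is positive definite, since $L$ is $n$-positive. The mixed block with $W_2$ does not depend on $\kappa$. So $G''(w_0)$ is positive definite for large $\kappa$, and by invariance the same holds on all of $\gamma$. Moreover,

$$G(\gamma(t))-G(w_0)-G'(w_0)(\gamma(t)-w_0)=\psi(t).$$

By (10) and invariance, $G$ is convex along $\gamma$.

Finally, replace $L$ by $L+sL'$, keeping $\Lambda$, $W_2$ and $\kappa$ fixed. The objects $W$, $\Omega$ and $X$ do not change, and $\hat u$ depends affinely on $s$. The direct sum and the tubular coordinates of Step 3 persist for small $|s|$. Steps 3 and 4 then give the smooth family $(G_s,\gamma_s)$. ∎

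### 2. Proof of Proposition 2

**Approximation.** Put $\Delta(w,z)=G(w)-G(z)-G'(z)(w-z)$. There are an open neighborhood $O$ of $K$ and $c>0$ such that $\Delta(w,z)\ge c|w-z|^2$ on $O\times O$. Near the diagonal this follows from the positive Hessian. Away from the diagonal it follows from the strict inequality on $K$ and compactness.

Choose a compact neighborhood $K'\subset O$ of $K$. Choose a smooth $\rho\ge0$ with compact support in $O$ and equal to one near $K'$. Define

$$G_\tau(w)=\tau\log\int\rho(z)\exp\frac{G(z)+G'(z)(w-z)}{\tau}\,dz .$$

With $d=\dim W$, the substitution $z=w+\sqrt\tau u$ gives $G_\tau=G+\frac d2\tau\log\tau+\tau\log J_\tau$, where

$$J_\tau(w)=\int\rho(w+\sqrt\tau u)\,e^{-\Delta(w,\,w+\sqrt\tau u)/\tau}\,du .$$

The function $\Delta(w,w+v)$ and all its $w$-derivatives at fixed $v$ are $O(|v|^2)$. Hence every $w$-derivative of the integrand is bounded by a polynomial in $|u|$ times $e^{-c|u|^2}$, uniformly for $w\in K'$ and $\tau\le1$. The region $|u|\le1$ bounds $J_\tau$ away from zero for small $\tau$. So $\log J_\tau$ is bounded in $C^r(K')$, and $G_\tau\to G$ in $C^r(K')$.

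For fixed $\tau$, Riemann sums approximate the integral in $C^r(K')$ and give functions of the form (6). Adding finitely many exponentials with very small positive weights places $0$ in the interior of the convex hull of the $\xi_a$.

**The game.** Give both agents the action set $A$ and the entropic regularizer. Set

$$U^{(12)}=U^{(21)}=B,\qquad B_{ab}=\xi_a(\Pi\xi_b)/\tau .$$

Since $B$ is skew, the game is zero-sum. There is a strictly positive probability vector $\bar x$ with $\sum_a\bar x_a\xi_a=0$. Then $B\bar x=0$, so $(\bar x,\bar x)$ is a fully mixed equilibrium.

Map $w$ to the point $y^1_a=y^2_a=(\xi_a(w)+c_a)/\tau$. Both agents then play the same strategy $x$, and $\hat G'(w)=\sum_ax_a\xi_a$. Therefore

$$(Bx)_a=\xi_a\big(\Pi\hat G'(w)\big)/\tau .$$

So this affine map carries the vector field of $(W,\Pi,\hat G)$ to the FTRL vector field. By (4) and the chain rule, it does the same for every tree. Finally, $\hat G$ is strictly convex, so $\hat G'$ is injective and $x$ determines $w$. ∎

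### 3. Proof of Theorem 1

**Part (a).** Write $D_g=\delta Q(\ell_m,\ell_m)+\sum_jQ(b_j,b_j)+\partial f$. Fix an admissible game, with $G=G_F$. Along (2),

$$\frac d{dt}(G+\alpha f)\le-\alpha\delta\,Q(\ell_m,\ell_m)+\alpha^2f'(g). \tag{13}$$

Suppose the initial values lie in $\{G\le c_0\}$. We estimate both terms on the compact set $\{G\le c_0+1\}$.

Every tree is $O(|V|)$. Also $D_\bullet=0$ and $D_{[a_1,\dots,a_k]}=G^{(k+1)}(V,a_1,\dots,a_k)$. By Lemma 1(ii), every element of $\mathcal F$ is thus $O(|V|^2)$. This applies to $f'(g)$.

Next, $\Pi G''$ maps the range of $\Pi$ injectively into itself. Indeed, if $u=\Pi\lambda$ and $\Pi G''u=0$, then $G''(u,u)=-\lambda(\Pi G''u)=0$, so $u=0$. Since $\ell_m=(\Pi G'')^{m-1}V$, compactness gives $Q(\ell_m,\ell_m)\ge c|V|^2$ for some $c>0$.

For small $\alpha>0$, the right-hand side of (13) is therefore at most $-\alpha\delta c|V|^2/2$, and $|\alpha f|<1/3$. The solution never leaves the compact set, and $\int_0^\infty|V|^2dt<\infty$. By uniform continuity, $V\to0$.

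The solution stays in the affine space $w(0)+\operatorname{ran}\Pi$. There, the zeros of $V$ are the critical points of the restriction of $G$. By strict convexity there is only one, so the solution converges to it. If $f=0$, no restriction on $\alpha>0$ is needed.

**Part (b).** Let $g\in\mathcal B_{\le n}$ with $n\ge2$. By Lemma 3(iii), there are stationary $n$-positive functionals of both signs on $D_g$. A convex combination $L$ satisfies $L(D_g)=0$. A multiple $L'$ of one of them satisfies $L'(D_g)=1$. Proposition 1 gives $(G_s,\gamma_s)$, of period $T$, with $D_g=s$ on $\gamma_s$. Write $G=G_0$, $\gamma=\gamma_0$, $w_0=\gamma(0)$ and $Z=\ker G'(w_0)$.

*Controlling the endpoint.* Let $R_t$ be the linearized flow from $\gamma(t)$ to $\gamma(T)$. It preserves $\Omega$. Adding $\mu\phi$ to $G$ moves the time-$T$ endpoint of the solution from $w_0$ with $\mu$-derivative

$$\zeta(\phi)=\int_0^TR_t\,\Pi\phi'(\gamma(t))\,dt .$$

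For every $u\in W$, we then have

$$\Omega(\zeta(\phi),u)=\int_0^T\phi'(\gamma(t))\big(R_t^{-1}u\big)\,dt .$$

Suppose $R_t^{-1}u$ is not tangent to $\gamma$ at some $t\in(0,T)$. Take a local function that vanishes on $\gamma$ and increases in that direction, and multiply it by a narrow nonnegative bump at $\gamma(t)$. For this $\phi$ the last integral is positive.

So a vector that is $\Omega$-orthogonal to all $\zeta(\phi)$ must be a multiple of $V(w_0)$. The $\Omega$-orthogonal complement of $V(w_0)$ is $Z$, and hence the range of $\zeta$ contains $Z$. Choose $\phi_1,\dots,\phi_{d-1}$, with $d=\dim W$, such that the $\zeta(\phi_j)$ form a basis of $Z$.

*A nondegenerate closing condition.* For $\theta=(s,\mu)\in\mathbb R^d$, put $G_\theta=G_s+\sum_j\mu_j\phi_j$. Let $w_\theta(t)$ be the solution for $G_\theta$ that starts at $\gamma_s(0)$. Choose $v_0$ with $G'(w_0)v_0>0$, and let $\pi$ be the projection onto $Z$ along $v_0$. Define

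$$\Xi(\theta)=\Big(\pi\big(w_\theta(T)-w_\theta(0)\big),\ \int_0^TD_g(w_\theta(t))\,dt\Big)\in Z\times\mathbb R, \tag{14}$$

with $D_g$ evaluated for $G_\theta$. We have $\Xi(s,0)=(0,Ts)$. The $\mu_j$-derivative of the first component at $0$ is $\zeta(\phi_j)$. Hence $\Xi'(0)$ is invertible.

*Placing the family in one game.* On $W\times\mathbb R^d$, take the skew map $\Pi\oplus0$ and the function

$$\tilde G(w,\theta)=G_\theta(w)+\kappa'|\theta|^2 .$$

For large $\kappa'$, it is convex along $\gamma\times\{0\}$. With this skew map, all trees have zero $\theta$-component, so $\theta$ is conserved by every perturbed flow. Let $K'$ be the neighborhood given by Proposition 2.

Choose a small closed ball $O_0$ around $w_0$, and then a small closed ball $\mathbb B$ around $\theta=0$, such that the following hold.

- The map $\Xi$ has no zero on the boundary of $\mathbb B$ and has nonzero Brouwer degree on $\mathbb B$.
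- We have $O_0\times\mathbb B\subset K'$, and the derivative of $\tilde G$ along $v_0$ is positive on this set.
- For $\theta\in\mathbb B$, the curve $(w_\theta(t),\theta)$, $0\le t\le T$, lies in the interior of $K'$. Both $w_\theta(0)$ and $w_\theta(T)$ lie in the interior of $O_0$, and $w_\theta(T/2)\ne w_\theta(0)$.

Now replace $\tilde G$ by a function $\hat G$ of the form (6), and replace the flow by that of $V+\alpha g$ for $\hat G$. Keep the initial points, and define $\hat\Xi_\alpha$ by (14) with $D_g$ evaluated for $\hat G$. As $\hat G\to\tilde G$ in $C^{n+2}(K')$ and $\alpha\to0$, the curves and $\hat\Xi_\alpha$ converge uniformly on $\mathbb B$. We can therefore fix one $\hat G$ and one $\alpha_0>0$ for which all three properties persist whenever $|\alpha|<\alpha_0$.

For each such $\alpha$, the map $\hat\Xi_\alpha$ has a zero $\theta\in\mathbb B$. Its first component says that the two endpoints differ by a multiple of $v_0$. Since $d\hat G/dt=-\alpha D_g$, its second component says that $\hat G$ has the same value at both endpoints. But $\hat G$ is strictly increasing along $v_0$ in $O_0$, so the endpoints coincide.

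The solution is thus periodic and nonconstant. Proposition 2 transfers it to a two-player entropic game, which depends on $\hat G$ but not on $\alpha$.

**Part (c).** Take two-player Matching Pennies with

$$h_i^*(y^i)=\tfrac12(y^i_1+y^i_2)+\varphi(z_i),\qquad z_i=\tfrac12(y^i_1-y^i_2).$$

Here $\varphi$ is smooth, $\varphi''>0$, $\varphi'$ has range $(-1,1)$, and $\varphi(z)=z^2/2$ near $0$. This game is admissible, and its only equilibrium is $z=0$.

Near $0$ we have $G_F=|z|^2/2$, and FTRL is a rotation. By Lemma 1(iii), all total derivatives vanish there. So $-D_g\in\mathcal C$ gives $D_g\le0$ near $0$, and $G_F$ is nondecreasing there for every $\alpha>0$. No solution that starts at $z\ne0$ can converge to the equilibrium.

**The closure.** By (b) and (c), every convergent $g$ has $D_g\in\mathcal C$. This condition is closed in $\mathcal B_{\le n}$ by Lemma 3(ii). Conversely, if $D_g\in\mathcal C$, then (a) with $m=1$ shows that $g+\delta\ell_2$ is convergent for every $\delta>0$. ∎

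## References

[1] T. Ota and Y. Fujimoto, Hamiltonian of polymatrix zero-sum games, arXiv:2505.12609.

[2] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, Cycles in adversarial regularized learning, SODA (2018).

[3] J. P. Bailey and G. Piliouras, Multi-agent learning in network zero-sum games is a Hamiltonian system, AAMAS (2019).

[4] C. Daskalakis and I. Panageas, Last-iterate convergence: Zero-sum games and constrained min-max optimization, ITCS (2019).

[5] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, and G. Piliouras, Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile, ICLR (2019).

[6] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono, When and why is optimistic multiplicative weights slow? The geometry of energy dissipation, arXiv:2605.13242.

[7] T. Chavdarova, M. I. Jordan, and M. Zampetakis, Last-iterate convergence of saddle-point optimizers via high-resolution differential equations, arXiv:2112.13826.

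[8] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed. (Springer, 2006).

[9] R. I. McLachlan, K. Modin, H. Munthe-Kaas, and O. Verdier, B-series methods are exactly the affine equivariant methods, arXiv:1409.1019.

[10] P. Chartier, E. Faou, and A. Murua, An algebraic approach to invariant preserving integrators: The case of quadratic and Hamiltonian invariants, Numer. Math. **103** (2006).

[11] E. Celledoni, R. I. McLachlan, B. Owren, and G. R. W. Quispel, Energy-preserving integrators and the structure of B-series, Found. Comput. Math. **10** (2010).

[12] H. Ranocha and D. I. Ketcheson, Energy stability of explicit Runge–Kutta methods for non-autonomous or nonlinear problems, arXiv:1909.13215.

[13] J. W. Helton, "Positive" noncommutative polynomials are sums of squares, Ann. of Math. **156** (2002).

[14] S. McCullough and M. Putinar, Noncommutative sums of squares, Pacific J. Math. **218** (2005).

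[15] I. Tobasco, D. Goluskin, and C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A **382** (2018).

[16] G. C. Calafiore, S. Gaubert, and C. Possieri, Log-sum-exp neural networks and posynomial models for convex and log-log-convex data, IEEE Trans. Neural Netw. Learn. Syst. **31** (2020).

[17] P. Pihajoki, Explicit methods in extended phase space for inseparable Hamiltonian problems, Celest. Mech. Dyn. Astron. **121** (2015).
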